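# Non-dominating adaptation with bounded nonlinear parametrization: a short proof and a corrected excitation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tyukin and van Leeuwen on adaptive control without domination. The theorem concerns smooth, bounded, nonlinearly parametrized uncertainties, bounded disturbances with bounded derivative, and plants whose state is bounded in terms of the goal function. We use the adaptation law analysed by these authors, with an arbitrary adaptation gain and a filter tuned to any given bounded set of initial plant states. Regulation and parameter convergence both follow from one inequality, which bounds the equation error by the distance that the search has yet to travel. We also show that the excitation threshold printed in the original theorem is too low under persistent disturbances, and we prove that statement with a corrected threshold.

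**Keywords:** adaptive control, nonlinear parametrization, dead zone, monotone search, persistent excitation

## 1. Introduction

When an unknown parameter enters a plant nonlinearly, gradient adaptation need not move the estimate in a useful direction. One remedy is to overpower the uncertainty by feedback. Another is to scan the parameter set until the error becomes small. The second approach comes from universal stabilization (Mårtensson, 1985; Pomet, 1992; Ilchmann, 1997), where the scan is made progressively slower.

Tyukin and van Leeuwen (2004), cited below as TvL, drive the scan by the equation error and stop it with a dead zone, a device familiar from Peterson and Narendra (1982). Their main theorem (Theorem 3 in the arXiv version) permits an arbitrarily weak feedback and an arbitrary adaptation gain. Later convergence criteria for monotone searches (Tyukin et al., 2008; Gorban et al., 2013) limit the speed of the search in terms of the contraction of the plant, so they do not directly give this result. The proof in TvL is the only one known to us.

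That proof estimates a derivative filter by matrix computations and shows that the search variable is monotone and bounded. It then sums the lengths of the switching intervals and applies Barbalat's lemma to a dead-zone Lyapunov function. Parameter convergence needs a further argument, which counts excitation windows.

We keep the idea of TvL that a monotone search cannot pass the true parameter, and replace the rest by two observations. First, a critically damped filter is an average, so its eventual output bound does not depend on its bandwidth. Second, any excess of the equation error over the dead zone, beyond the filter tolerance, uses up a proportional amount of the remaining search distance. All three statements of the theorem follow from the resulting inequality.

The original text needs two corrections. Its finite-form expressions for the algorithm do not match the differential law that its proof analyses; we use the differential law. Also, its third statement is false as printed when disturbances are present. Both points are explained in Section 3.

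Time starts at $0$. We write $\|\cdot\|_\infty$ for the supremum norm, $L_{\mathbf f}\psi$ for the Lie derivative, and $\mathcal U_r(X)$ for the closed $r$-neighborhood of a set $X$. The symbol $o(1)$ refers to $t\to\infty$.

Section 2 describes the plant, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Problem Formulation and Preliminaries

The plant is

$$
\dot{\mathbf x}=\mathbf f(\mathbf x,\theta)+\mathbf g(\mathbf x)u,\qquad \mathbf x(0)\in\Omega_{\mathbf x}\subset\mathbb R^n, \tag{1}
$$

where $\mathbf f,\mathbf g\in C^1$ and $\theta\in\Omega_\theta$ is unknown. The goal function $\psi\in C^2$ satisfies $|L_{\mathbf g}\psi|\ge\delta_\psi>0$. The target sets are $\Omega_\psi(c)=\{\mathbf x:|\psi(\mathbf x)|\le c\}$.

Put $f=L_{\mathbf f}\psi\in C^1$. Let $\varphi\in C^1$ satisfy $\varphi(\psi)\psi\ge k\psi^2$ with $k>0$. The certainty-equivalence control with disturbance $\upsilon$,

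$$
u=(L_{\mathbf g}\psi)^{-1}\bigl(-f(\mathbf x,\hat\theta)-\varphi(\psi)+\upsilon(t)\bigr), \tag{2}
$$

gives the error model

$$
\dot\psi=-\varphi(\psi)+w,\qquad w=f(\mathbf x,\theta)-f(\mathbf x,\hat\theta)+\upsilon(t). \tag{3}
$$

We call $w$ the *equation error*.

TvL require that boundedness of $\psi$ imply boundedness of $\mathbf x$, and they tune their filter to a bound derived from this requirement. The bound must therefore be available before the filter is chosen. We read the requirement in this a priori sense, which is made explicit in Tyukin et al. (2007, Assumption 1).

**Assumption 1.** There is a locally bounded function $\Gamma$ such that solutions of (1) satisfy

$$
\|\mathbf x(t)\|\le\Gamma\Bigl(\mathbf x(0),\,\theta,\,\sup_{0\le\tau\le t}|\psi(\mathbf x(\tau))|\Bigr).
$$

Throughout, $\Omega_{\mathbf x}$ is an arbitrary bounded set, for instance any single initial state. For parameter convergence we use the excitation condition of TvL.

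**Definition 1.** A solution is *exciting at level $M$ outside a set $U$* if there is $T_1>0$ such that every interval $(t,t+T_1)$, $t\ge0$, contains an instant $t'$ with

$$
|f(\mathbf x(t'),\theta)-f(\mathbf x(t'),\vartheta)|>M\qquad\text{for all }\vartheta\in\Omega_\theta\setminus U. \tag{4}
$$

## 3. Main Results

Let first $\Omega_\theta=[\underline\theta,\overline\theta]$. For $\Delta\ge0$ put

$$
[\theta]_\Delta=\{\vartheta\in\Omega_\theta:\ |f(\mathbf x,\theta)-f(\mathbf x,\vartheta)|\le\Delta\ \text{ for all }\mathbf x\}.
$$

Choose a $C^1$ function $\lambda:\mathbb R\to[\underline\theta,\overline\theta]$ that has a bounded derivative and takes every value in this interval at arbitrarily large arguments. A sinusoid, as suggested in TvL, will do. The adaptation law is

$$
\hat\theta=\lambda(s),\qquad \dot s=\gamma\,S\,w\,\hat w,\qquad \hat w=\alpha+\varphi(\psi), \tag{5}
$$

where $S=1$ for $|\hat w|>\delta$ and $S=0$ for $|\hat w|<\delta$. The signal $\alpha$ estimates $\dot\psi$ and is generated by

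$$
\alpha=\xi_1,\qquad \dot\xi_1=\xi_2+a^2\psi,\qquad \dot\xi_2=-a^2\xi_1-2a\xi_2-2a^3\psi. \tag{6}
$$

This is the filter of TvL with both poles placed at $-a<0$.

On the surface $|\hat w|=\delta$, TvL set $S=0$. We allow any $S\in[0,1]$ there, so our results cover both their solutions and sliding solutions. The closed loop is then an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has absolutely continuous solutions from every initial state, and they can be continued while they remain bounded (Filippov, 1988, §7).

Law (5) is equation (17) of TvL, where $s$ is called $\hat\theta_0$. It can be integrated over each interval of active adaptation without measuring $\dot\psi$, because

$$
w\hat w=\frac{d}{dt}\Bigl(\psi\alpha+\int_0^\psi\varphi(p)\,dp\Bigr)+\varphi(\psi)\hat w-\psi\,(\xi_2+a^2\psi).
$$

The finite form printed as (15) in TvL has $\psi^2/2$ in place of the integral and $\psi\varphi(\psi)$ in place of $\varphi(\psi)\hat w$. We regard these as misprints, since the proof there starts from (17) as the derivative of (15).

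**Theorem 1.** *Consider the closed loop (1), (2), (5), (6) with $\Omega_{\mathbf x}$ bounded. Suppose that Assumption 1 holds, that $f$ is bounded, and that $\|\upsilon\|_\infty\le\Delta$ and $\|\dot\upsilon\|_\infty\le\Delta_1$. Given any $\varepsilon>0$ and $\gamma>0$, put*

$$
\delta_0=k\varepsilon/2,\qquad \delta=\Delta+\delta_0,
$$

*and fix a tolerance $\rho\in(0,\delta_0/2]$. Then there is $a_0$ such that for every $a>a_0$, $\theta\in\Omega_\theta$ and $\mathbf x(0)\in\Omega_{\mathbf x}$, and for arbitrary $s(0)$ and $\boldsymbol\xi(0)$, every solution has the following properties.*

1. *The $\omega$-limit set of $\mathbf x(t)$ lies in $\Omega_\psi(\varepsilon+\Delta/k)$.*
2. *The whole state $(\mathbf x,\boldsymbol\xi,s)$ is bounded on $[0,\infty)$, and $\mathbf x(t)\in\Omega_\psi(\varepsilon+\Delta/k)$ from some finite time on.*
3. *Let $r>0$ and $\bar\upsilon=\limsup_{t\to\infty}|\upsilon(t)|$. If the solution is exciting outside $\mathcal U_r([\theta]_\Delta)$ at a level*
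$$
M>\delta+\rho+\bar\upsilon, \tag{7}
$$
*then $\hat\theta(t)\in\mathcal U_r([\theta]_\Delta)$ from some finite time on.*

Statements 1 and 2 are those of TvL. Their statement 3 has the threshold $M>2\delta_0+\Delta$ in place of (7). Theorem 1 gives that statement whenever $\bar\upsilon<\delta_0$, by taking $\rho\le\delta_0-\bar\upsilon$. In particular it gives it in the undisturbed case. For general disturbances, $M>2\delta_0+2\Delta$ always suffices.

The factor $2$ in front of $\Delta$ cannot be lowered by any choice of algorithm.

**Proposition 1.** *Let $0<M<2\Delta$. There are a plant satisfying the hypotheses of Theorem 1, an initial state, and $r>0$ with the following properties. For every $\theta$, all solutions are exciting at level $M$ outside $\mathcal U_r([\theta]_\Delta)$. Yet no estimator driven by the measured state settles in $\mathcal U_r([\theta]_\Delta)$ for all $\theta$ and all admissible $\upsilon$.*

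Hence the printed statement 3 fails as soon as $2\delta_0<\Delta$. For $\Delta>0$ this happens for all small $\varepsilon$.

As in TvL, a vector parameter is handled by searching along a curve.

**Assumption 2.** The set $\Omega_\theta\subset\mathbb R^d$ is bounded. There is a $C^1$ curve $\boldsymbol\eta:[\underline\theta,\overline\theta]\to\mathbb R^d$ such that each $\theta\in\Omega_\theta$ admits $\lambda^*\in[\underline\theta,\overline\theta]$ with

$$
|f(\mathbf x,\theta)-f(\mathbf x,\boldsymbol\eta(\lambda^*))|+\|\upsilon\|_\infty\le\Delta\qquad\text{for all }\mathbf x.
$$

**Theorem 2.** *Under Assumption 2 and the remaining hypotheses of Theorem 1, statements 1–3 hold for $\hat\theta=\boldsymbol\eta(\lambda(s))$. In statement 3, condition (4) is imposed on the points $\vartheta$ of the curve that lie outside $\mathcal U_r([\theta]_\Delta)$.*

For $\upsilon\equiv0$, Assumption 2 is the assumption made in TvL, and their threshold $M>2\delta_0+\Delta$ implies (7).

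## 4. Conclusion

The theorem of Tyukin and van Leeuwen reduces to the single estimate (12) on the equation error. Inserting it in the error model gives regulation, and comparing it with the excitation condition gives parameter convergence. No switching sequence, Lyapunov function or count of excitation windows is needed.

Treating the filter as an average also settles a point left open in the original proof. There the filter is chosen from a bound on $\ddot\psi$, although $\ddot\psi$ depends on the filter through the adaptation law. Here the bound is independent of the bandwidth.

The algorithm and the barrier idea in Step 2 below belong to TvL. The other tools are classical: Step 1 uses the usual estimate for an approximate identity, and Step 3 is a quantitative form of the argument behind Barbalat's lemma.

## References

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides.* Kluwer.

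Gorban, A., I. Tyukin, E. Steur and H. Nijmeijer (2013). Lyapunov-like conditions of forward invariance and boundedness for a class of unstable systems. *SIAM J. Control Optim.* **51**. arXiv:0901.3577.

Ilchmann, A. (1997). Universal adaptive stabilization of nonlinear systems. *Dynamics and Control* **7**, 199–213.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* **6**, 87–91.

Peterson, B. B. and K. S. Narendra (1982). Bounded error adaptive control. *IEEE Trans. Automatic Control* **27**, 1161–1168.

Pomet, J.-B. (1992). Remarks on sufficient information for adaptive nonlinear regulation. In: *Proc. 31st IEEE Conference on Decision and Control*, 1737–1741.

Tyukin, I. and C. van Leeuwen (2004). Adaptation and nonlinear parametrization: nonlinear dynamics prospective. arXiv:math/0412444.

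Tyukin, I., D. Prokhorov and C. van Leeuwen (2007). Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization. *IEEE Trans. Automatic Control* **52**. arXiv:math/0506419.

Tyukin, I., E. Steur, H. Nijmeijer and C. van Leeuwen (2008). Non-uniform small-gain theorems for systems with unstable invariant sets. *SIAM J. Control Optim.* **47**. arXiv:math/0612381.

## 5. Appendix

*Proof of Theorem 1.* Call a bound *uniform* if it does not depend on $a$, on $\theta$, or on the solution considered. Relations involving derivatives hold almost everywhere.

**Step 1: the filter is an average.** We have $|w|\le2\sup|f|+\Delta$. By (3), $\frac{d}{dt}|\psi|\le-k|\psi|+|w|$, so

$$
|\psi(t)|\le e^{-kt}|\psi(0)|+\int_0^te^{-k(t-\tau)}|w(\tau)|\,d\tau. \tag{8}
$$

Thus $\psi$ is uniformly bounded. By Assumption 1, $\mathbf x$ stays in a closed ball $K$ of uniform radius. By (1)–(3), $\dot{\mathbf x}$ and $\dot\psi$ are uniformly bounded. The filter (6) is a stable linear system with bounded input, so $\boldsymbol\xi$ and $\dot s$ are bounded and the solution exists for all $t\ge0$.

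Eliminating $\xi_2$ from (6) gives $\ddot\alpha+2a\dot\alpha+a^2\alpha=a^2\dot\psi$. With $\dot\psi$ extended by zero to negative times,

$$
\alpha(t)=\int_0^\infty\kappa(\tau)\,\dot\psi(t-\tau)\,d\tau+o(1),\qquad \kappa(\tau)=a^2\tau e^{-a\tau}. \tag{9}
$$

The kernel $\kappa$ is a probability density with mean $2/a$. Hence, whatever $a$ is, $|\alpha|\le\|\dot\psi\|_\infty+1$ after some time $t_1$, which may depend on $a$ and on the solution. By (5) and the bound on $\lambda'$, the derivative of $\hat\theta$ is uniformly bounded on $[t_1,\infty)$. Since $f,\varphi\in C^1$ and $|\dot\upsilon|\le\Delta_1$, it follows from (3) that $w$ and $\dot\psi$ are Lipschitz on $[t_1,\infty)$ with a uniform constant $L>0$.

Subtract $\dot\psi(t)$ from (9). The part of the integral over $\tau>t-t_1$ tends to zero, so

$$
|\hat w-w|=|\alpha-\dot\psi|\le L\int_0^\infty\tau\kappa(\tau)\,d\tau+o(1)=\frac{2L}{a}+o(1).
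$$

Set $a_0=2L/\rho$. For $a>a_0$ there is $t_2\ge t_1$ such that

$$
|\hat w(t)-w(t)|\le\rho\qquad\text{for all }t\ge t_2. \tag{10}
$$

**Step 2: the search converges.** Let $t\ge t_2$. If $S>0$, then $|\hat w|\ge\delta\ge\Delta+2\rho$. By (10), $w$ then has the sign of $\hat w$, and $|w|\ge\Delta+\rho$. If $|w|>\delta+\rho$, then $|\hat w|>\delta$ and $S=1$. Therefore

$$
\dot s\ge0\ \text{ always},\qquad \dot s=0\ \text{ if }|w|<\Delta+\rho,\qquad \dot s\ge\gamma\delta^2\ \text{ if }|w|>\delta+\rho. \tag{11}
$$

Choose $s^*>s(t_2)$ with $\lambda(s^*)=\theta$. Since $K$ is compact, $s^*$ has a neighborhood $J$ such that $|f(\mathbf x,\theta)-f(\mathbf x,\lambda(\sigma))|<\rho$ for all $\mathbf x\in K$ and $\sigma\in J$. While $s\in J$ we thus have $|w|<\Delta+\rho$, and so $\dot s=0$.

There can be no first time after $t_2$ at which $s=s^*$, because $s$ would be constant just before it. Hence $s$ is nondecreasing and bounded on $[t_2,\infty)$, and it has a finite limit $s_\infty$.

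**Step 3: the remaining distance bounds the error.** Suppose that $|w(t)|=\delta+\rho+h$ with $h>0$ and $t\ge t_2$. By the Lipschitz bound, $|w|>\delta+\rho$ on $[t,t+h/L)$. By (11), $s$ gains at least $\gamma\delta^2h/L$ on this interval, and this gain cannot exceed $s_\infty-s(t)$. Consequently

$$
\boxed{\ |w(t)|\le\delta+\rho+\frac{L}{\gamma\delta^2}\,\bigl(s_\infty-s(t)\bigr)\qquad\text{for all }t\ge t_2.\ } \tag{12}
$$

In particular, $\limsup_{t\to\infty}|w(t)|\le\delta+\rho$.

**Step 4: the three statements.** By (8),

$$
\limsup_{t\to\infty}|\psi(t)|\le\frac{\delta+\rho}{k}\le\frac{\Delta}{k}+\frac{3\varepsilon}{4}.
$$

Together with the bounds on $\mathbf x$, $\boldsymbol\xi$ and $s$, this proves statements 1 and 2.

For statement 3, put

$$
D(\vartheta)=\limsup_{t\to\infty}|f(\mathbf x(t),\theta)-f(\mathbf x(t),\vartheta)|.
$$

The function $f(\mathbf x,\vartheta)$ is continuous in $\vartheta$ uniformly over $\mathbf x\in K$, and $\hat\theta(t)\to\hat\theta_\infty=\lambda(s_\infty)$. Hence $D$ is continuous, and

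$$
D(\hat\theta_\infty)=\limsup_{t\to\infty}|w(t)-\upsilon(t)|\le\delta+\rho+\bar\upsilon<M.
$$

So $D(\hat\theta(t))<M$ for all large $t$. By (4), $D\ge M$ on $\Omega_\theta\setminus\mathcal U_r([\theta]_\Delta)$. Therefore $\hat\theta(t)\in\mathcal U_r([\theta]_\Delta)$ for all large $t$. ∎

*Proof of Theorem 2.* Replace $\lambda$ by $\boldsymbol\eta\circ\lambda$, which is bounded and has a bounded derivative. In Step 2 choose $s^*>s(t_2)$ with $\lambda(s^*)=\lambda^*$. Assumption 2 and compactness of $K$ again give $|w|<\Delta+\rho$ for $s$ near $s^*$. This is the only property of $s^*$ that was used, so the rest of the proof is unchanged. ∎

*Proof of Proposition 1.* Choose a smooth function $H:\mathbb R\to[-\Delta,\Delta]$ with $H(1)=\Delta$ and $H=-\Delta$ on $(-\infty,\cos\frac12]$. Consider the plant

$$
\dot x_1=H(x_2\cos\theta+x_3\sin\theta)+u,\qquad \dot x_2=-x_3,\qquad \dot x_3=x_2,
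$$

with $\psi=x_1$, $\Omega_\theta=[0,\pi]$, $\mathbf x(0)=(0,1,0)$ and $r=\frac12$. The function $f$ is bounded, and Assumption 1 holds because $x_2^2+x_3^2$ is conserved.

Along every solution, $f(\mathbf x(t),\vartheta)=H(\cos(t-\vartheta))$. At the instants $t=\theta+2\pi j$, $j=0,1,\dots$, we get

$$
f(\mathbf x(t),\theta)-f(\mathbf x(t),\vartheta)=2\Delta\qquad\text{for all }\vartheta\in\Omega_\theta\text{ with }|\vartheta-\theta|\ge\tfrac12 .
$$

Since $\theta\in[\theta]_\Delta$, every solution is exciting at level $M$ outside $\mathcal U_r([\theta]_\Delta)$. The same identity gives $[\theta]_\Delta\subset[\theta-\frac12,\theta+\frac12]$, and hence $\mathcal U_r([\theta]_\Delta)\subset[\theta-1,\theta+1]$.

Now take $\upsilon(t)=-H(\cos(t-\theta))$. This disturbance is bounded by $\Delta$ and has a bounded derivative. It reduces (3) to

$$
\dot x_1=-\varphi(x_1)-f(\mathbf x,\hat\theta),
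$$

which does not involve $\theta$. The same pair $(\mathbf x(t),\hat\theta(t))$ is therefore a closed-loop solution for $\theta=0$ and for $\theta=\pi$. The estimate cannot settle in both of the disjoint intervals $[-1,1]$ and $[\pi-1,\pi+1]$. ∎
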